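# Memory lower bounds for prequential posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A filter for data assimilation summarises past observations in a state and then discards them. Prequential posteriors satisfy a Bernstein–von Mises (BvM) theorem without mixing assumptions, but the sampler proposed for them keeps the entire history. We determine how much of this history is needed for an autoregressive simulator of order $q$, fitted by the energy score to $T$ bounded, nondegenerate, stationary ergodic observations. Suppose that the simulator noise is Gaussian and that averages of $n$ observations have variance $O(n^{-a})$, where $1/(k+1)<a<1/k$ and $k\ge2$. Then reproducing the posterior in total variation takes of order $q^k\log T$ bits. In particular, a state of the size of a Kalman filter suffices when $a>1/3$, but not when $a<1/3$ and $q$ is large. Under ergodicity alone, the requirement is of order $(\log T)^{q+1}/(\log\log T)^q$. It rises to $T^{q/(q+9)}$, up to logarithmic factors, when the simulator noise is a sum of two Laplace variables. Each lower bound holds for all randomised filters on a single process for which the simulator is misspecified and every assumption of the BvM theorem holds. The matching filters are given $T$ in advance.

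## 1 Introduction

Data assimilation updates a forecasting model as observations arrive. The Kalman filter does this recursively: for $q$ unknowns it carries $O(q^2)$ numbers and never returns to old data. For generative forecasting models without a tractable likelihood, Sinha Roy, Everitt, Robert and Dutta [1] proposed the *prequential posterior*, which is built from cumulative one-step-ahead scores. Following Skouras and Dawid [2], they take as their target the parameter that minimises the conditional predictive risk along the observed path. They prove a BvM theorem that needs no mixing, and they sample by sequential Monte Carlo (SMC). Their forward kernel uses the gradient of the whole cumulative loss, so all past data remain in use. We ask whether the same guarantee is available to a method that forgets them.

For independent data, much is known. Averaged stochastic approximation is efficient [3], and recursive Gaussian approximations with sufficiently large batches recover the full posterior in regular, well-specified models [4]. Polynomial expansions of the loss give approximate sufficient statistics [5]. When the past is stored and the mode drifts slowly, log-concave posteriors can be sampled cheaply online [6].

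Memory lower bounds are known for streaming linear prediction [7], support vector machines [8] and sketches of ridge-type losses [9]. They use inputs chosen for the dimension and accuracy at hand. Recent work also treats the real dimension of recurrent states for residual losses [10], working memory in mean estimation [11], and the state needed to represent a long-memory predictor [12]. To our knowledge, none of these results determines the memory needed to recover a BvM limit from a fixed stationary process. That problem looks easier, since the average loss converges and the posterior is eventually described by a mean and a covariance matrix.

In this work, we show that dependence nevertheless makes it hard. The centre of the posterior wanders over a region much larger than the posterior itself, and a filter must remember the old loss wherever the centre may go next. Our contributions concern the autoregressive example of [1, Section 4.1], with bounded stationary ergodic data:

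1. For Gaussian simulator noise, we find a sequence of phase transitions in memory as the dependence strengthens. States of Kalman size cease to suffice at Hurst exponent $5/6$.
2. Under ergodicity alone, we find the order of the memory for Gaussian noise. For a sum of two Laplace variables we find its polynomial exponent, which tends to one as $q$ grows.
3. We construct filters that attain these bounds when the horizon is known.

Section 2 gives the setting and the theorems. Section 3 constructs the processes behind the lower bounds, Section 4 describes the filters, and Section 5 concludes. Detailed proofs are in the appendices.

## 2 Filters for prequential posteriors

### 2.1 Prequential posteriors for an autoregressive simulator

Fix $q\ge1$ and write $x_t=(Y_{t-1},\dots,Y_{t-q})'$ and $Z_t=(Y_{t-q},\dots,Y_t)$. The simulator forecasts $Y_t$ by $\theta'x_t+W$, where $\theta$ lies in the closed unit ball $\Theta\subset\mathbb R^q$. We consider two densities $f$ for the noise $W$:

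- **(G)** the standard Gaussian density, as in [1];
- **(L)** $f(u)=(1+|u|)e^{-|u|}/4$, the density of a sum of two independent standard Laplace variables.

With $W'$ an independent copy of $W$, the energy score is
$$
\ell_t(\theta)=\rho(Y_t-\theta'x_t),\qquad \rho(u)=2\mathbb E|u-W|-\mathbb E|W-W'|.
$$
The function $\rho$ is even, $|\rho'|\le2$, and $0<\rho''=4f<2$. For a continuous positive prior density $\pi$ on $\Theta$, the prequential posterior is
$$
\pi_T(\theta)\propto\pi(\theta)e^{-L_T(\theta)},\qquad L_T=\sum_{t=1}^T\ell_t.
$$
Let $\hat\theta_T$ minimise $L_T$ over $\Theta$. Let $\theta_T^*$ minimise the conditional risk $L_T^*=\sum_{t\le T}\mathbb E_{t-1}\ell_t$, where $\mathbb E_{t-1}$ conditions on the observations before time $t$.

We denote by $\mathcal P$ the class of laws satisfying the following conditions.

**B1** The process $(Y_t)$ is stationary and ergodic, with values in $[-1,1]$.

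**B2** The matrix $\mathbb Ex_1x_1'$ is nonsingular, and the minimiser $\theta^*$ of $\Lambda=\mathbb E\ell_1$ is an interior point of $\Theta$.

For $0<a<1$, the subclass $\mathcal P_a$ is defined by one further condition.

**B3** There is a constant $C$ such that $\operatorname{Var}\{n^{-1}\sum_{t=1}^ng(Z_t)\}\le Cn^{-a}$ for all $n$ and all measurable $g$ with $|g|\le1$.

Condition B3 allows long memory with Hurst exponent up to $1-a/2$. We write $H^*=\nabla^2\Lambda(\theta^*)$.

**Lemma 1.** *For either noise and every $P\in\mathcal P$, assumptions A1–A12 of [1] hold with $A_T=T$. Moreover,*
$$
\|\pi_T-\mathcal N(\hat\theta_T,(TH^*)^{-1})\|_{\rm TV}\to0\ \text{ a.s.},\qquad \hat\theta_T-\theta_T^*=O_P(T^{-1/2}).
$$

The proof is in Appendix A. By the second conclusion, $T^{-1/2}$ is a statistically meaningful scale however strong the dependence is. The posterior locates the prequential target $\theta_T^*$ to this accuracy, even when both approach $\theta^*$ much more slowly.

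### 2.2 Filters with bounded memory

An *$M$-bit filter* for the horizon $T$ is a recursion
$$
S_t=\phi_t(S_{t-1},Z_t,U)\in\{0,1\}^M,\qquad \tilde\theta_T=\psi(S_T,U).
$$
Here $S_0$ is fixed and $U$ is an unlimited random seed, independent of the data. The maps $\phi_t$ and $\psi$ are arbitrary measurable functions and may depend on $T$. Thus computation, simulation and the current window $Z_t$ are free, and only the state is counted. For example, a method that keeps only $N$ weighted particles, to $O(\log T)$ bits per coordinate, has $M=O(Nq\log T)$.

Consider one filter for each horizon, with memory $M_T$, and let $\tilde\pi_T$ be the law of $\tilde\theta_T$ given the data. We say that the filters

- *succeed* at $P$ if $\|\tilde\pi_T-\pi_T\|_{\rm TV}\to0$ in probability;
- *fail* at $P$ if $\sqrt T\,|\tilde\theta_T-\hat\theta_T|\to\infty$ in probability.

By Lemma 1, failure implies that $\|\tilde\pi_T-\pi_T\|_{\rm TV}\to1$ and $\sqrt T\,|\tilde\theta_T-\theta_T^*|\to\infty$ in probability.

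### 2.3 Memory requirements

All limits are taken as $T\to\infty$ with $q$ fixed, and bounds on $M_T$ are required for large $T$. Let
$$
N_k=\binom{q+k}{k}-1
$$
be the number of partial derivatives of orders $1,\dots,k$.

**Theorem 2.** *Take noise (G), $0<a<1$ and $0<b\le1/2$.*

*(i) Let $k\ge1$ and $0<c<b-ka/2$. There is a $P\in\mathcal P_a$ under which all filters with $M_T\le cN_k\log_2T$ satisfy*
$$
T^b\,|\tilde\theta_T-\hat\theta_T|\to\infty\quad\text{in probability}.
$$

*(ii) Let $k\ge2$ and $b<(k+1)a/2$. There are filters with $M_T\le4N_k\log_2T$ such that $\tilde\theta_T-\hat\theta_T=O_P(T^{-b})$ for every $P\in\mathcal P_a$. When $b=1/2$, they succeed at every $P\in\mathcal P_a$.*

Take $b=1/2$, $k\ge2$ and $1/(k+1)<a<1/k$. The memory needed for success throughout $\mathcal P_a$ then lies between
$$
\Big(\frac{1-ka}{2}-o(1)\Big)N_k\log_2T\qquad\text{and}\qquad4N_k\log_2T.
$$
It is therefore of order $q^k\log T$, with constants that depend only on $a$.

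**Remark 1.** With the log score and Gaussian noise, $L_T$ is quadratic, so $O(q^2\log T)$ bits suffice throughout $\mathcal P$. With the energy score, this size suffices on $\mathcal P_a$ when $a>1/3$. When $a<1/3$, there is a process in $\mathcal P_a$ at which all filters with $Cq^2\log_2T$ bits fail, as soon as $q>12C/(1-3a)$.

**Remark 2.** The thresholds have a simple interpretation. The $k$th derivative of the average past loss fluctuates by $T^{-a/2}$. Later data move the minimiser by the same amount. The combined effect on the gradient is $T^{-a/2}\,T^{-(k-1)a/2}$, which exceeds the posterior width precisely when $ka<1$.

The BvM theorem of [1] assumes no rate of decay. We next consider this case.

**Theorem 3.** *Take noise (G), and put $m_T=(\log T)^{q+1}/(\log\log T)^q$. There are constants $0<c_q<C_q$ such that:*

*(i) there is a $P\in\mathcal P$ at which all filters with $M_T\le c_qm_T$ fail;*

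*(ii) there are filters with $M_T\le C_qm_T$ that succeed at every $P\in\mathcal P$.*

This requirement is polylogarithmic because the Gaussian density is analytic. The assumptions of [1] ask for only three derivatives of the loss, and they permit a much larger requirement.

**Theorem 4.** *Take noise (L). There is a constant $C_q$ such that:*

*(i) there is a $P\in\mathcal P$ at which all filters with $M_T\le T^{q/(q+9)}(\log T)^{-C_q}$ fail;*

*(ii) there are filters with $M_T\le T^{q/(q+9)}(\log T)^{C_q}$ that succeed at every $P\in\mathcal P$.*

**Remark 3.** Storing all the observations, suitably rounded, takes $O(T\log T)$ bits. By Theorem 4 and Lemma 1, there is no $\eta>0$ for which A1–A12 guarantee that $T^{1-\eta}$ bits suffice. This holds even for convex losses and a linear simulator.

**Remark 4.** In each lower bound, $P$ is chosen before the filters and does not depend on $T$. The filters may therefore know $P$, and hence $\theta^*$ and $H^*$.

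## 3 Stationary processes that are hard to assimilate

We use an early stretch of data to select a perturbation of the loss, and a later stretch to move the minimiser to a random location. A filter that finds the minimiser must know the gradient of the perturbation there. Using later inputs as a query is familiar from streaming lower bounds such as [8]. We need both stretches to occur at every time scale in one stationary process. For this we superpose slowly switching regimes, in the spirit of Granger's construction of long memory by aggregation [13].

### 3.1 Blocks

A *block* is a vector $w=(z_0,\dots,z_q)\in[-1,1]^{q+1}$, with the convention that $z_i=0$ for all other $i$. When blocks are separated by $q$ zeros, each block and the zeros after it contribute the loss
$$
B(w,\theta)=\sum_{i=0}^{2q}\rho\Big(z_i-\sum_{j=1}^q\theta_jz_{i-j}\Big).\tag{1}
$$
For a finite signed measure $\nu$ on blocks, put $F_\nu(\theta)=\int B(w,\theta)\,\nu(dw)$.

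Let $w_0=(1,0,\dots,0)$. For $1\le i\le q$, let $w_i$ have $z_0=z_i=1$ and all other entries zero. With $e_i$ the $i$th coordinate vector,
$$
B(w_0,\theta)=\sum_{j=1}^q\rho(\theta_j)+\text{const},\qquad \nabla B(w_i,0)=-\rho'(1)e_i.\tag{2}
$$
The block $w_0$ supplies curvature, and $w_1,\dots,w_q$ move the minimiser.

### 3.2 Regimes at all time scales

Let $\epsilon_s=2^{-as/2}$ or $\epsilon_s=s^{-2}$. For each integer $s\ge s_0$, let $\Xi_s$ be a finite set of nonnegative measures on blocks, each of mass at most one.

Independently for each $s$, run a stationary Markov chain $(\xi_{s,n},\zeta_{s,n})_{n\in\mathbb Z}$ on $\Xi_s\times[0,1]^q$. At each step it is redrawn uniformly with probability $2^{-s}$, and otherwise it stays where it is. Given these chains, draw independent blocks $V_n$ from
$$
\frac12\delta_{w_0}+\sum_{s\ge s_0}\epsilon_s\Big(\xi_{s,n}+\sum_{i=1}^q\zeta_{s,n,i}\,\delta_{w_i}\Big),\tag{3}
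$$
with the remaining mass placed on the zero block. This is possible when $s_0$ is large. The process $(Y_t)$ is the concatenation of the $V_n$, each followed by $q$ zeros, shifted by an independent uniform phase in $\{0,\dots,2q\}$.

We need the members of $\Xi_s$ to be distinguishable from their gradients at a random point. Fix $0<b\le1/2$ and put $r_s=\epsilon_s/s^3$.

**S** There are $r_0\in(0,1)$ and $\tau_s\to0$ with the following property. For all distinct $\xi,\xi'\in\Xi_s$ and every ball $\mathcal B\subset\{|\theta|\le r_0\}$ of radius $r_s$,
$$
\operatorname{vol}\{\theta\in\mathcal B:|\nabla F_\xi(\theta)-\nabla F_{\xi'}(\theta)|\le2^{-bs}/r_s\}\le\tau_s\operatorname{vol}\mathcal B.
$$

Let $s(T)$ be the largest integer $s$ with $s2^s\le T$.

**Lemma 5.** *Suppose that S holds and that $s_0$ is sufficiently large. Then the law of $(Y_t)$ belongs to $\mathcal P$, and it belongs to $\mathcal P_a$ if $\epsilon_s=2^{-as/2}$. Under this law, all filters with $2^{M_T}/|\Xi_{s(T)}|\to0$ satisfy $T^b|\tilde\theta_T-\hat\theta_T|\to\infty$ in probability.*

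**Lemma 6.** *In each of the following cases there are families $\Xi_s$, for all large $s$, that satisfy S and have the stated size.*

*(i) Noise (G), $\epsilon_s=2^{-as/2}$, $k\ge1$ and $0<c'<b-ka/2$: $\ \log_2|\Xi_s|\ge c'N_ks$.*

*(ii) Noise (G), $\epsilon_s=s^{-2}$ and $b=1/2$: $\ \log_2|\Xi_s|\ge c_qs^{q+1}/(\log s)^q$.*

*(iii) Noise (L), $\epsilon_s=s^{-2}$ and $b=1/2$: $\ \log_2|\Xi_s|\ge2^{sq/(q+9)}s^{-C_q}$.*

These lemmas are proved in Appendices B and C. Since $s(T)\sim\log_2T$ and $2^{s(T)}\ge T/(4s(T))$, they give part (i) of Theorems 2–4. For Theorem 2, choose $c'>c$.

## 4 Sequential inference with bounded memory

### 4.1 Approximating the whole loss

Under ergodicity alone, we approximate $L_T$ on all of $\Theta$. The following lemma gives the accuracy required.

**Lemma 7.** *Let $P\in\mathcal P$, and suppose that $\sup_\Theta|\nabla\tilde L_T-\nabla L_T|\le\eta_T\sqrt T$ for constants $\eta_T\to0$. Then the total variation distance between $\pi_T$ and the density proportional to $\pi e^{-\tilde L_T}$ tends to zero almost surely.*

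For Theorem 3 we accumulate a polynomial expansion of the loss, as in [5]. For Theorem 4 we combine an approximation theorem of Siegel [14] with merge-and-reduce [15], as [9] does for sketches. The exponent $q/(q+9)$ comes from the formula that also governs those sketches. Theorem 4(i) shows that it is still forced when the input is a fixed ergodic process and the output is a single point. Details are in Appendix D.1.

### 4.2 Moving a Taylor expansion with fresh data

For Theorem 2 we may store only a polynomial of degree $k$. Its centre must follow the minimiser, although the old losses cannot be expanded again. We estimate the effect of moving the centre from new observations. This extends the recursive gradient correction of [16, 17] to Taylor polynomials. The episodes first lengthen and then shorten, so that the last centre is chosen when almost all the data have been seen.

**Algorithm 1** (degree $k\ge2$, a large integer $m$).

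1. Use the first $\lfloor T^{1/4}\rfloor$ observations to compute a pilot estimate $\vartheta_1=\vartheta_2$ by projected gradient descent. Put $\Omega=\{\theta\in\Theta:|\theta-\vartheta_2|\le1/\log T\}$.
2. Split the remaining observations into consecutive episodes $I_2,\dots,I_{2m-1}$. For $j\ne m$, the length of $I_j$ is $n_j=\lfloor T^{\min(j,2m-j)/m}\rfloor$. The episode $I_m$ takes the other $n_m$ observations. Put $t_1=0$, $t_j=n_2+\dots+n_j$ and $J_1=0$.
3. Let $\mathcal T_j$ denote Taylor expansion of degree $k$ at $\vartheta_j$. For $j=2,\dots,2m-1$, accumulate
$$
J_j=J_{j-1}+\frac1{n_j}\sum_{t\in I_j}\big(t_j\mathcal T_j\ell_t-t_{j-1}\mathcal T_{j-1}\ell_t\big),\tag{4}
$$
and then let $\vartheta_{j+1}$ minimise $J_j$ over $\Omega$.
4. Output a draw from $\mathcal N(\vartheta_{2m},\{\nabla^2J_{2m-1}(\vartheta_{2m})\}^{-1})$, or zero if the Hessian is not positive definite.

Appendix D.2 specifies the pilot and the rounding, and proves Theorem 2(ii).

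## 5 Conclusion

We have shown that a Gaussian limit for the prequential posterior does not imply that a small filter can track it. The accuracy $T^{-1/2}$ for the prequential target is available without mixing, but the memory needed to attain it grows with the dependence. Under the assumptions of [1] alone, the exponent of this memory in $T$ can be arbitrarily close to one. A general replacement for their SMC sampler must therefore retain or revisit a large amount of information about the past.

Our hard processes are constructed for the purpose, and the simulator is misspecified for them. The theorems make no claim about well-specified models. The matching filters know the horizon, and we have not bounded their running time. Filters with the same memory that work at all times simultaneously, and the boundary cases $a=1/k$, are left for future work.

## Appendix A: Proof of Lemma 1

In the appendices, $c$ and $C$ denote positive constants that do not depend on $T$ or $s$. We often use the following consequence of first-order optimality. If $G$ is $\kappa$-strongly convex on a compact convex set, with minimiser $\theta_G$, then every $\theta$ in that set satisfies
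$$
|\theta-\theta_G|\le|\nabla G(\theta)|/\kappa.\tag{5}
$$

Assumptions A1, A5 and A8 of [1] concern $\Theta$ and the prior, and are immediate. The losses and their first three derivatives are continuous and uniformly bounded. This gives the moment and smoothness assumptions A2, A3, A6 and A9.

By the ergodic theorem and equicontinuity, $L_T/T\to\Lambda$ and $\nabla^2L_T/T\to\nabla^2\Lambda$ uniformly, almost surely. Lemma 1 of [1] states that A1–A3 imply $\sup_\Theta|L_T-L_T^*|/T\to0$ almost surely. Hence $L_T^*/T\to\Lambda$ uniformly, which is A4.

Since $\rho''$ is bounded below on bounded sets, B2 makes $\Lambda$ strongly convex. Thus, almost surely for large $T$,
$$
cT\,I\preceq\nabla^2L_T\preceq2qT\,I\quad\text{on }\Theta,\tag{6}
$$
and $\hat\theta_T\to\theta^*$. This gives A7 and A10–A12. The total variation limit is then the conclusion of the BvM theorem [1, Theorem 4].

Put $D_T=\nabla L_T-\nabla L_T^*$. By Azuma's inequality, each coordinate of $D_T(\theta)-D_T(\tilde\theta)$ is sub-Gaussian with scale $C\sqrt T|\theta-\tilde\theta|$, and $D_T(0)=O_P(\sqrt T)$. Dudley's entropy bound gives $\sup_\Theta|D_T|=O_P(\sqrt T)$. Finally, (6) and first-order optimality of both minimisers give
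$$
cT|\theta_T^*-\hat\theta_T|^2\le\langle D_T(\theta_T^*),\theta_T^*-\hat\theta_T\rangle.\qquad\square
$$

## Appendix B: Proof of Lemma 5

### B.1 Verifying B1–B3

Each chain is a shift-equivariant function of an independent and identically distributed sequence of redraw indicators and new values. Hence $(V_n)$ is also a function of this kind, and it is ergodic. Concatenation with a uniform phase gives a stationary ergodic process, so B1 holds. The block $w_0$ produces each of $e_1,\dots,e_q$ as a regressor, so $\mathbb Ex_1x_1'$ is nonsingular.

By (2), we may decrease $r_0$ so that the matrix $A(\theta)$ with columns $\nabla B(w_i,\theta)$, $1\le i\le q$, has a bounded inverse for $|\theta|\le r_0$. Condition S is preserved.

Consider any function
$$
G=\tfrac12B(w_0,\cdot)+F_\mu+\text{const},\tag{7}
$$
where $\mu\ge0$ has mass at most $(q+1)\sum_{s\ge s_0}\epsilon_s$. It satisfies $cI\preceq\nabla^2G\preceq CI$ on $\Theta$ and $|\nabla G(0)|\le C\sum_{s\ge s_0}\epsilon_s$. By (5), we can fix $s_0$ so large that every such minimiser has $|\theta_G|\le r_0/2$. Then
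$$
c|\theta-\theta_G|\le|\nabla G(\theta)|\le C|\theta-\theta_G|\quad\text{on }\Theta.\tag{8}
$$
The function $(2q+1)\Lambda$ has the form (7), which completes B2.

Now let $|g|\le1$. The sum of $g(Z_t)$ over block $n$ and its trailing zeros is a bounded function $\Psi(V_n)$. Conditional independence of the blocks and independence of the chains give, for $n\ge1$,
$$
|\operatorname{Cov}(\Psi(V_0),\Psi(V_n))|\le C\sum_s\epsilon_s^2(1-2^{-s})^n.
$$
If $\epsilon_s=2^{-as/2}$, splitting the sum at $2^s=n$ bounds it by $Cn^{-a}$. Given the phase, $\sum_{t\le n}g(Z_t)$ is a sum of $n/(2q+1)+O(1)$ consecutive values of $\Psi$, plus $O(1)$. Its variance is therefore at most $Cn^{2-a}$, which is B3.

### B.2 The lower bound

Write $s=s(T)$, so that $s2^s\le T\le4s2^s$. Number the blocks that lie, with their trailing zeros, in $\{1,\dots,T\}$ as $1,\dots,n$. Let $n_1<n_2<n_3$ be the first three positive redraw times of chain $s$, and put $I=[n_1,n_2)$ and $I'=[n_2,n_3)$.

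The waiting times are geometric with mean $2^s$, while $n\asymp s2^s$. With probability tending to one, therefore, $n_3\le n$ and $|I|,|I'|\ge2^s/s$. We work on this event. For large $T$, both
$$
\lambda=\epsilon_s|I|/n\qquad\text{and}\qquad\lambda'=\epsilon_s|I'|/n
$$
then lie in $[r_s,\epsilon_s]$.

Let $\xi$ be the first component of chain $s$ on $I$, and let $\zeta$ be its second component on $I'$. Let $\mathcal G$ be generated by $U$, the phase, all redraw times, and all values drawn by the chains except these two. Given $\mathcal G$, the variables $\xi$ and $\zeta$ are independent and uniform. Up to a constant in $\theta$,
$$
G_{\xi,\zeta}(\theta):=\frac1n\sum_{j=1}^n\mathbb E[B(V_j,\theta)\mid\mathcal G,\xi,\zeta]
=G_0(\theta)+\lambda F_\xi(\theta)+\lambda'\sum_{i=1}^q\zeta_iB(w_i,\theta),
$$
where $G_0$ is $\mathcal G$-measurable. This function has the form (7). Denote its minimiser by $\theta_{\xi,\zeta}$.

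**Step 1: the posterior is centred near $\theta_{\xi,\zeta}$.** Given $\mathcal G,\xi,\zeta$, the vectors $\nabla B(V_j,\theta_{\xi,\zeta})$ are independent and bounded, and their means sum to zero. Hence $\nabla L_T(\theta_{\xi,\zeta})=O_P(\sqrt T)$. By (5) and (6),
$$
\hat\theta_T-\theta_{\xi,\zeta}=O_P(T^{-1/2}).\tag{9}
$$

**Step 2: different values of $\xi$ give different minimisers.** We now condition on $\mathcal G$. For fixed $\xi$,
$$
\nabla G_{\xi,\tilde\zeta}(\theta_{\xi,\zeta})=\lambda'A(\theta_{\xi,\zeta})(\tilde\zeta-\zeta).
$$
By (8), it follows that
$$
c\lambda'|\zeta-\tilde\zeta|\le|\theta_{\xi,\zeta}-\theta_{\xi,\tilde\zeta}|\le C\lambda'|\zeta-\tilde\zeta|.
$$
So, for uniform $\zeta$, the point $\theta_{\xi,\zeta}$ lies in a ball of radius $C\lambda'$ and has density at most $C(\lambda')^{-q}$. Cover that ball by at most $C(\lambda'/r_s)^q$ balls of radius $r_s$. For large $T$, they all lie in $\{|\theta|\le r_0\}$. Condition S then gives, for $\xi\ne\xi'$,
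$$
\mathbb P_\zeta\big\{|\nabla(F_\xi-F_{\xi'})(\theta_{\xi,\zeta})|\le2^{-bs}/r_s\big\}\le C\tau_s.
$$

Fix $K>0$ and put $\delta=KT^{-b}=o(2^{-bs})$. If $|\theta_{\xi,\zeta}-\theta_{\xi',\zeta}|\le2\delta$, then (8) gives, for large $T$,
$$
\lambda|\nabla(F_\xi-F_{\xi'})(\theta_{\xi,\zeta})|=|\nabla G_{\xi',\zeta}(\theta_{\xi,\zeta})|\le2C\delta\le2^{-bs}.
$$
Since $\lambda\ge r_s$, we obtain
$$
\mathbb P_\zeta\{|\theta_{\xi,\zeta}-\theta_{\xi',\zeta}|\le2\delta\}\le C\tau_s.\tag{10}
$$

**Step 3: counting states.** Let $S$ be the state of the filter just before block $n_2$, and put $O=(\zeta,(V_j)_{j\ge n_2})$. Given $\mathcal G$, the pair $(\xi,S)$ is independent of $O$. Because blocks are separated by $q$ zeros, the output is a function $\tilde\theta(S,O)$.

Let $p(\xi,\sigma)$ be the conditional mass function of $(\xi,S)$, with marginal $p(\sigma)$. Note that $p(\xi,\sigma)\le1/|\Xi_s|$. For fixed $\xi$ and $\sigma$, define the event
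$$
E_{\xi,\sigma}=\{|\tilde\theta(\sigma,O)-\theta_{\xi,\zeta}|\le\delta\}.
$$
By (10), $\mathbb P(E_{\xi,\sigma}\cap E_{\xi',\sigma})\le C\tau_s$ when $\xi\ne\xi'$. Therefore
$$
\mathbb E\Big(\sum_\xi p(\xi,\sigma)\mathbf 1_{E_{\xi,\sigma}}\Big)^2\le\frac{p(\sigma)}{|\Xi_s|}+C\tau_s\,p(\sigma)^2.
$$
Take square roots and sum over the $2^{M_T}$ states. The Cauchy–Schwarz inequality yields
$$
\mathbb P\{|\tilde\theta_T-\theta_{\xi,\zeta}|\le KT^{-b}\mid\mathcal G\}\le\Big(\frac{2^{M_T}}{|\Xi_s|}\Big)^{1/2}+(C\tau_s)^{1/2}\longrightarrow0.
$$
Since $K$ is arbitrary and $b\le1/2$, (9) completes the proof. $\square$

## Appendix C: Proof of Lemma 6

### C.1 Two inequalities and a cancellation identity

The Remez inequality of Brudnyi and Ganzburg [18] states that, for a polynomial $p$ of degree at most $k$ and a set $E\subset[-1,1]^q$ of positive volume,
$$
\sup_{[-1,1]^q}|p|\le\Big(\frac{4q2^q}{\operatorname{vol}E}\Big)^k\sup_E|p|.\tag{11}
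$$

A univariate polynomial of degree at most $k$ has all its coefficients bounded by $3^k\sup_{[-1,1]}|p|$. Indeed, Bernstein's lemma bounds it on the unit circle by $(1+\sqrt2)^k\sup_{[-1,1]}|p|$, and Cauchy's formula applies. In $q$ variables, the corresponding factor is $3^{qk}$.

Write a block as $(x,y)$, where $y=z_q$ and $x_j=z_{q-j}$. The terms of (1) are of three kinds:

- the term $i=q$ is $\rho(y-\theta'x)$;
- the terms $i<q$ do not involve $y$;
- the terms $i>q$ have $z_i=0$ and do not involve $x_q$.

Let $\nu^\circ$ be the image of $\nu$ under the map that sets $x_q$ to zero, and put $\Gamma_\nu(\theta)=\int\rho(y-\theta'x)\,d\nu$. If the $x$-marginal of the signed measure $\nu$ is zero, then
$$
F_{\nu-\nu^\circ}(\theta)=\Gamma_\nu(\theta)-\Gamma_\nu(\theta_1,\dots,\theta_{q-1},0).\tag{12}
$$
This holds because the terms $i<q$ integrate to zero under both measures, while the terms $i>q$ cancel.

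### C.2 Proof of part (i)

The functions $w\mapsto\partial_\theta^\alpha B(w,0)$, for $1\le|\alpha|\le k$, are linearly independent. To see this, note that the terms $i\ne q$ contribute polynomials of degree at most $k$ in $y$. Hence
$$
\partial_y^{k+1}\partial_\theta^\alpha B(w,0)=(-x)^\alpha\rho^{(|\alpha|+k+1)}(y).
$$
These functions are independent, since the monomials are distinct and $\rho$ is not a polynomial.

There are therefore blocks $v_1,\dots,v_N$, with $N=N_k$, for which the matrix $(\partial_\theta^\alpha B(v_i,\theta))_{\alpha,i}$ is invertible at $\theta=0$. Its inverse is bounded on some ball $|\theta|\le r_0$. Put $h=2^{-c's}$ and
$$
\Xi_s=\Big\{\frac1N\sum_{i=1}^Nu_i\delta_{v_i}:u\in(h\mathbb Z\cap[0,1])^N\Big\}.
$$
This set has at least $h^{-N}$ elements.

Take two of them, with $d=|u-\tilde u|\ge h$, and let $D$ be the difference of their functions $F$. For a ball as in S, with centre $\theta_0$, Taylor's theorem gives
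$$
\nabla D(\theta_0+r_sv)=p(v)+O(dr_s^k),\qquad|v|\le1,
$$
where $p$ is a polynomial map of degree at most $k-1$. Some derivative of $D$ at $\theta_0$, of order between $1$ and $k$, has modulus at least $cd$. So some component of $p$ has a coefficient, and hence a supremum on the cube, of modulus at least $cdr_s^{k-1}$.

On the set of $v$ where $|\nabla D|\le2^{-bs}/r_s$, we have
$$
\frac{|p(v)|}{dr_s^{k-1}}\le\frac{2^{-bs}}{hr_s^k}+Cr_s=s^{3k}2^{-(b-c'-ka/2)s}+Cr_s\longrightarrow0.
$$
By (11), the volume of this set tends to zero, uniformly in $u,\tilde u$ and $\theta_0$. This is S. $\square$

### C.3 Proof of part (ii)

For Gaussian noise, Fourier inversion gives $|f^{(j)}|\le(2\pi)^{-1/2}\mathbb E|W|^j$, with equality at zero when $j$ is even. Since $\mathbb E|W|^j\le\sqrt{j!}$, we have
$$
|\rho^{(j+2)}|\le2\sqrt{j!}\quad(j\ge0),\qquad|\rho^{(j+1)}(0)|>1\quad(j\text{ odd}).\tag{13}
$$
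Put $k=\lfloor s/(70q\log_2s)\rfloor$ and $K=\lceil4s/\log_2s\rceil$. Then
$$
k!\le s^{qk}\le2^{s/70},\qquad K!=2^{4s+o(s)},\qquad C^K=2^{o(s)}.
$$
Let $\mathcal A$ be the set of multi-indices with $\alpha_q\ge1$ and with $|\alpha|$ odd and at most $k$. For large $s$, we have $ck^q\le|\mathcal A|\le s^q$.

**Realising monomials.** Put $y_0=1/(4\sqrt{k!})$ and $g(v)=\rho(y_0-v)-\rho(-y_0-v)$. For odd $j\le k$, Taylor's theorem and (13) give
$$
|g^{(j)}(0)|=2|\rho^{(j)}(y_0)|\ge2\big(y_0-y_0^2\sqrt{k!}\big)\ge y_0.
$$

By the coefficient bound and the Hahn–Banach theorem, each coefficient functional on univariate polynomials of degree at most $K$ is represented by a signed measure on $[-1,1]$ of variation at most $3^K$. Taking products, we obtain measures $\beta_\alpha$ on $[-1,1]^q$, of variation at most $3^{qK}$, such that $\int x^\gamma d\beta_\alpha=\mathbf 1\{\gamma=\alpha\}$ for $|\gamma|\le K$. For $\alpha\in\mathcal A$, define
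$$
\nu_\alpha=\frac{\alpha!}{g^{(|\alpha|)}(0)}\,\beta_\alpha\otimes(\delta_{y_0}-\delta_{-y_0}),\qquad\mu_\alpha=\nu_\alpha-\nu_\alpha^\circ.
$$
The prefactor has modulus at most $4(k!)^{3/2}\le2^{s/40}$. Hence $\mu_\alpha$ has variation at most $2^{s/20}$ for large $s$.

Expand $g(\theta'x)$ to degree $K$. The polynomial part contributes exactly $\theta^\alpha$ to $\Gamma_{\nu_\alpha}$. By (13), the gradient of the remainder is at most $2^{s/40}C^K/\sqrt{K!}$ on $\Theta$. Since $\alpha_q\ge1$, identity (12) gives
$$
\sup_\Theta|\nabla(F_{\mu_\alpha}-\theta^\alpha)|\le2^{-s}.\tag{14}
$$

**The family.** Put $h=2^{-s/10}$ and
$$
\Xi_s=\Big\{h\sum_{\alpha\in\mathcal A}\big(|\mu_\alpha|+u_\alpha\mu_\alpha\big):u\in(h\mathbb Z\cap[0,1])^{\mathcal A}\Big\},
$$
where $|\mu_\alpha|$ is the variation measure. These measures are nonnegative and have mass at most $2s^q2^{-s/20}\le1$.

Let $D$ be the difference of the functions $F$ for two distinct vectors $u$. By (14), $\partial_qD$ is within $2^{-s}$ of a polynomial of degree at most $k$ that has a coefficient of modulus at least $h^2$. Put
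$$
E=\{\theta\in\Theta:|\nabla D(\theta)|\le s^52^{-s/2}\}.
$$
If $\operatorname{vol}E\ge s^{-6q}$, then (11) and the coefficient bound give
$$
2^{-s/5}\le\big(3^q\cdot4q2^qs^{6q}\big)^k\cdot2s^52^{-s/2}\le s^{7qk}\cdot2s^52^{-s/2}\le2s^52^{-2s/5}.
$$
This is false for large $s$. Hence $\operatorname{vol}E<s^{-6q}=o(r_s^q)$, because $r_s=s^{-5}$. This proves S and shows that distinct vectors give distinct measures. Finally, $\log_2|\Xi_s|\ge|\mathcal A|s/10$, as required. $\square$

### C.4 Proof of part (iii)

We represent sums of small bumps as mixtures of losses. The plane wave decomposition used here is the device behind Radon transform bounds for shallow networks [19].

The Fourier transform of $f$ is $(1+\lambda^2)^{-2}$. Thus the operator $\mathcal D=\frac14\partial^2(1-\partial^2)^2$ satisfies $\mathcal D\rho=\delta_0$. For $G\in C_c^\infty(-1,1)$, it follows that
$$
\int\rho(y-v)\,\mathcal DG(y)\,dy=G(v),\qquad\int\mathcal DG(y)\,dy=0.\tag{15}
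$$

Let $\varphi(\theta)=\prod_j\exp[-1/\{\theta_j(1-\theta_j)\}]$ on $(0,1)^q$, extended by zero. Its gradient is nonzero almost everywhere in that cube. Fourier inversion in polar coordinates gives
$$
\varphi(\theta)=\int_{\mathbb S^{q-1}}g_\omega(\omega'\theta)\,d\omega,\qquad g_\omega(v)=c_q\operatorname{Re}\int_0^\infty\lambda^{q-1}\hat\varphi(\lambda\omega)e^{\mathrm i\lambda v}\,d\lambda,
$$
where $d\omega$ is the uniform probability measure. By Plancherel's theorem, $g_\omega$ and each of its derivatives are bounded in $L^2(\mathbb R)$, uniformly in $\omega$. Sobolev's inequality on unit intervals then gives
$$
\sum_{n\in\mathbb Z}\sup_{[n,n+1]}|g_\omega^{(j)}|^2\le C,\qquad0\le j\le6.\tag{16}
$$

**Realising sums of bumps.** Define $h$ by $h^{(q+9)/2}=s^{7q+7}2^{-s/2}$. Let $\mathcal I$ be the set of $i\in\mathbb Z^q$ whose cell $h(i+[0,1]^q)$ meets $\Theta$, so that $|\mathcal I|\asymp h^{-q}$. Fix $\chi\in C_c^\infty(-1,1)$ equal to one on $[-1/2,1/2]$. For $u\in[-1,1]^{\mathcal I}$, put
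$$
\Phi_u(\theta)=\sum_iu_i\varphi(\theta/h-i),\qquad p_u(\omega,y)=\mathcal D_y\Big[\chi(y)\sum_iu_i\,g_\omega(2y/h-\omega'i)\Big].
$$

Let $\mu$ be the measure $d\omega\,dy$ on the blocks $(x,y)=(\omega/2,y)$; its mass is two. Put $\nu_u=p_u\mu$. By (15), $\nu_u$ has zero $x$-marginal and $\Gamma_{\nu_u}=\Phi_u$ on $\Theta$. Since $\Phi_u$ vanishes when $\theta_q=0$, identity (12) gives
$$
F_{\nu_u-\nu_u^\circ}=\Phi_u\quad\text{on }\Theta.
$$

**Making the measures nonnegative.** Write $p_u=\sum_iu_ic_i(\omega,y)$. A slab of unit width contains at most $Ch^{1-q}$ points of $\mathcal I$, and $\mathcal D$ has order six. Hence (16) gives
$$
\sum_ic_i(\omega,y)^2\le A_h^2,\qquad A_h=Ch^{-(q+11)/2}.
$$

Draw the $u_i$ independently and uniformly from $s^{-7q}\mathbb Z\cap[-1,1]$. Hoeffding's inequality gives $\mathbb P\{|p_u(\omega,y)|>tA_h\}\le2e^{-t^2/2}$. Let $\bar p_u$ be $p_u$ clipped to $[-sA_h,sA_h]$. Then
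$$
\mathbb E\int|p_u-\bar p_u|\,d\mu\le4A_he^{-s^2/2}.
$$
Since $A_h=2^{O(s)}$, at least half of the vectors $u$ satisfy $\int|p_u-\bar p_u|\,d\mu\le2^{-s}$ when $s$ is large. Call these vectors *good*. With $\bar\nu_u=\bar p_u\mu$, the measure
$$
\xi_u=\frac14\Big(\mu+\mu^\circ+\frac{\bar\nu_u-\bar\nu_u^\circ}{sA_h}\Big)
$$
is a probability measure. For good $u$ and $\tilde u$, uniformly on $\Theta$,
$$
4sA_h\nabla(F_{\xi_u}-F_{\xi_{\tilde u}})=\nabla\Phi_u-\nabla\Phi_{\tilde u}+O(2^{-s}).\tag{17}
$$

**The family.** We apply the Gilbert–Varshamov argument. Put $m=\lfloor s^{-6q}h^{-q}\rfloor$. The proportion of vectors that agree with a given one in at least $m$ positions is at most
$$
\binom{|\mathcal I|}{m}s^{-7qm}\le(Cs^{-q})^m\le2^{-m-1}.
$$
Greedy selection therefore gives $2^m$ good vectors, any two of which agree in fewer than $m$ positions. Let $\Xi_s$ consist of their measures $\xi_u$.

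For two selected vectors, the cells where they agree have total volume at most $s^{-6q}=o(r_s^q)$. Consider any other cell $i$. By (17), the inequality $|\nabla(F_{\xi_u}-F_{\xi_{\tilde u}})(\theta)|\le s^52^{-s/2}$ in that cell implies
$$
|\nabla\varphi(\theta/h-i)|\le s^{7q}h\big(4s^6A_h2^{-s/2}+C2^{-s}\big)\le C/s.
$$
This holds on a proportion $o(1)$ of the cell. Since $h=o(r_s)$, summing over the cells that meet a ball of radius $r_s$ proves S. Finally, $\log_2|\Xi_s|=m\ge2^{sq/(q+9)}s^{-C_q}$. $\square$

## Appendix D: Analysis of the filters

### D.1 Proofs of Lemma 7 and Theorems 3(ii) and 4(ii)

**Lemma 7.** Add a constant to $\tilde L_T$ so that it agrees with $L_T$ at $\hat\theta_T$. Then
$$
|\tilde L_T(\theta)-L_T(\theta)|\le\eta_T\sqrt T|\theta-\hat\theta_T|.
$$
The prior is bounded above and below, and $\hat\theta_T$ converges to an interior point. By (6), the density of $v=\sqrt T(\theta-\hat\theta_T)$ under $\pi_T$ is therefore eventually at most $Ce^{-c|v|^2}$. Dominated convergence gives $\int|e^{L_T-\tilde L_T}-1|\,d\pi_T\to0$, which implies the claim. $\square$

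**Theorem 3(ii).** Put $K=\lceil4\log T/\log\log T\rceil$, so that $\sqrt{K!}=T^{2+o(1)}$. Replace each $\ell_t$ by its Taylor polynomial of degree $K$ at zero. By (13), for large $T$ the gradient error is at most $C^K/\sqrt{K!}\le1/T$ on $\Theta$, and the coefficients are at most $T^3$ in modulus.

Round the coefficients to multiples of $T^{-2}$ and store their running sums. This takes $O(K^q\log T)=O(m_T)$ bits, and the total gradient error is $O(1)$. By Lemma 7, a draw from the resulting posterior succeeds. $\square$

**Theorem 4(ii).** We use the following case of [14, Theorem 2]. For every probability measure $\tau$ on $\mathbb S^{q-1}\times[-1,1]$, there is a probability measure $\tilde\tau$ on at most $n$ points such that
$$
\sup_{\theta\in\Theta}\Big|\nabla\int(\omega'\theta+t)_+^5\,d(\tau-\tilde\tau)(\omega,t)\Big|\le C_qn^{-1/2-9/(2q)}.\tag{18}
$$

Let $\mathcal C$ be the convex hull of the functions $\theta\mapsto\rho(y-\theta'x)$, for $(x,y)\in[-1,1]^{q+1}$. For noise (L), the distributional derivative $\rho^{(6)}$ is a finite measure. Apply Taylor's formula along the direction of $x$. It shows that every element of $\mathcal C$ is the sum of a polynomial of degree at most five, with bounded coefficients, and an integral of $(\omega'\theta+t)_+^5$ against a signed measure of variation at most $C$.

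Apply (18) to the positive and negative parts of this measure, with $n\asymp\varepsilon^{-2q/(q+9)}$, and round all parameters to accuracy $c\varepsilon/n$. This gives an $\varepsilon$-net of $\mathcal C$ for the seminorm $\sup_\Theta|\nabla\,\cdot\,|$, whose cardinality has logarithm at most
$$
C\varepsilon^{-2q/(q+9)}\log(1/\varepsilon).
$$
After adjusting constants, we may take the net inside $\mathcal C$.

At time $t$, the filter stores one net point for each interval in the binary decomposition of $\{1,\dots,t\}$. Each new loss is rounded to the net. When two intervals of equal length merge, their points are averaged and rounded again. An interval of length $2^j$ then has its average loss represented with error at most $(j+1)\varepsilon$.

Take $\varepsilon=T^{-1/2}(\log T)^{-2}$. The stored functions, weighted by the lengths of their intervals, approximate $L_T$ with gradient error $O(\sqrt T/\log T)$. The memory is $O(T^{q/(q+9)}\log^6T)$, and Lemma 7 applies. $\square$

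### D.2 Proof of Theorem 2(ii)

The class $\mathcal P_a$ grows as $a$ decreases, so we may assume that $(k+1)a\le3/2$. Choose $m$ so large that $(m-1)a\ge4$ and
$$
e_T:=R^2T^{-(k+1)a/2}=o(T^{-b}),\qquad\text{where }R=T^{1/m}.
$$
Let $\|\cdot\|$ be the norm of $C^{k+1}(\Theta)$. For an interval $I$, put $\Delta_I=|I|^{-1}\sum_{t\in I}\ell_t-\Lambda$. Applying B3 to the derivatives of $\ell_t$, and then Sobolev embedding, gives
$$
\|\Delta_I\|\le C,\qquad\mathbb E\|\Delta_I\|^2\le C|I|^{-a}.\tag{19}
$$
In particular, $\hat\theta_T-\theta^*$ and $\nabla\Lambda(\hat\theta_T)$ are $O_P(T^{-a/2})$.

**The pilot.** Split the pilot observations into $\lceil\log^2T\rceil$ batches of nearly equal size. Starting from zero, take one projected gradient step of size $1/(2q)$ on the average loss of each batch. The corresponding step on $\Lambda$ is a strict contraction that fixes $\theta^*$. By (19), the final error is
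$$
O_P\big(\log^2T\,(T^{1/4}/\log^2T)^{-a/2}\big)=O_P(T^{-a/9}).
$$
By (5) and (6), deleting the pilot observations from $L_T$ moves its minimiser by $O_P(T^{-3/4})$. This is negligible, so we renumber the remaining observations as $1,\dots,T$.

**Memory.** Round the nonconstant coefficients of each summand in (4) to multiples of $1/T$, and discard the constant term. Round the centres, and the pilot's iterates and gradient summands, towards zero to the same precision. The resulting errors are $O(1)$ in the coefficients of $J_j$, $O(1/T)$ in each new centre, and $O(\log^2T/T)$ in the pilot.

The coefficients of $J_j$ are $O(T)$, and only $\vartheta_2,\vartheta_{j-1},\vartheta_j$ are kept with them. The memory is at most $(2N_k+3q)(\log_2T+O(1))$, which also covers the pilot. Since $N_k\ge2q$, this is eventually at most $4N_k\log_2T$.

**The error recursion.** Write $\Delta_i=\Delta_{I_i}$ and $\mathcal R_i=\mathrm{Id}-\mathcal T_i$. Apart from rounding, the terms involving $\Lambda$ in (4) telescope to give
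$$
J_j=L_{t_j}-t_j\mathcal R_j\Lambda-\sum_{i=2}^j(t_i\mathcal R_i-t_{i-1}\mathcal R_{i-1})\Delta_i.\tag{20}
$$
For $l=1,2$, Taylor's theorem gives $|\nabla^l\mathcal R_ig(\theta)|\le C\|g\|\,|\theta-\vartheta_i|^{k+1-l}$. Since $k\ge2$, it follows that $\nabla^2J_j/t_j\to H^*$ in probability, uniformly on $\Omega$. Also, $\hat\theta_T\in\Omega$ with probability tending to one.

Put $D_j=|\vartheta_j-\hat\theta_T|$. Apply (5) to $J_j$ at $\hat\theta_T$, and use (19) and (20). This gives
$$
D_{j+1}=O_P\Big(\frac{|\nabla L_{t_j}(\hat\theta_T)|+1}{t_j}+D_j^k+\frac1{t_j}\sum_{i=2}^jt_in_i^{-a/2}(D_i^k+D_{i-1}^k)\Big),\tag{21}
$$
where the term $1/t_j$ covers the rounding.

We show by induction that $D_j=O_P(d_j)$, where
$$
d_j=\begin{cases}R^{-(j-1)a/2},&1\le j\le m,\\ R^{(2m-j)(1-a/2)}/T+e_T,&m<j\le2m.\end{cases}
$$
Our choice of $m$ gives $e_T\le d_m\le R^{-2}$. Hence $d_j/R\le d_{j+1}\le2d_j$ for all $j$. The pilot bound settles $j=1,2$.

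*The case $2\le j<m$.* Here $t_i\asymp n_i\asymp R^i$ for $2\le i\le j$. The first and last terms of (21) are $O_P(t_j^{-a/2})=O_P(d_{j+1})$. For the middle term, $d_j^k\le d_j^2\le d_{j+1}$.

*The case $m\le j<2m$.* Here $t_j\sim T$. With probability tending to one, $\nabla L_T(\hat\theta_T)=0$. Therefore
$$
\nabla L_{t_j}(\hat\theta_T)=-\sum_{t>t_j}\nabla\ell_t(\hat\theta_T)=O_P\big((T-t_j)^{1-a/2}\big).
$$
Since $T-t_j\le CR^{2m-j-1}$, the first term of (21) is $O_P(d_{j+1})$. For the middle term, $d_j^k\le Cd_md_j\le Cd_{j+1}$.

It remains to bound $T^{-1}t_in_i^{-a/2}d_{i-1}^k$ for each $i$. Up to a constant, this quantity is at most
$$
\begin{aligned}
&T^{-1}R^{ka}R^{i\{1-(k+1)a/2\}}\le e_T&&\text{if }i\le m,\\
&(T/R)^{-(k+1)a/2}\le e_T&&\text{if }i=m+1,\\
&R^{a/2}\,n_{i-1}^{\,k-(k+1)a/2}\,T^{-k}+e_T^k\le2e_T&&\text{if }i\ge m+2.
\end{aligned}
$$
These bounds use $(k+1)a\le3/2$, together with $R^i\le T$ in the first line and $n_{i-1}\le T$ in the last. Since $e_T\le d_{j+1}$, the induction is complete.

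Thus $\vartheta_{2m}-\hat\theta_T=O_P(e_T)=o_P(T^{-b})$. The covariance of the output is $T^{-1}\{(H^*)^{-1}+o_P(1)\}$, so $\tilde\theta_T-\hat\theta_T=O_P(T^{-b})$. When $b=1/2$, the law of the output approaches $\mathcal N(\hat\theta_T,(TH^*)^{-1})$ in total variation, in probability. By Lemma 1, the filters succeed. $\square$
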